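\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage{amssymb,amsthm,mathtools,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hd}[2]{d_{\mathsf H}(#1,#2)}
\newcommand{\rc}[1]{0^{+}#1}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}
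\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Optimal approximation of convex sets by the sum of a polytope
  and a cone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Dörfler and Löhne proved that a closed convex set in $\R^n$ is a
  Hausdorff limit of sums of a compact convex set and a cone precisely
  when its support function is continuous on a closed domain. We prove
  a sharp quantitative form of this theorem. The modulus of continuity
  of the support function determines the error of every truncation
  exactly, as well as the distance to the Motzkin-decomposable sets.
  It also bounds the number of vertices needed when the compact
  summand is a polytope. This bound is uniform in the cone and, for
  $n\geq3$, optimal up to constants for every modulus. For Hölder
  exponent $\alpha$ and error $\eps$, the worst-case number of
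  vertices has order $\eps^{-(n-1)/2}$, $\eps^{-(n-1)/2}\log(1/\eps)$
  or $\eps^{-(n-2)/(2\alpha)}$, according as $\alpha$ is greater than,
  equal to or less than $(n-2)/(n-1)$. For polyhedral recession cones
  the first order suffices for every $\alpha$.
\end{abstract}

\section{Introduction}\label{sec_1}

Let us compare the two unbounded convex sets
\[
  G=\{x\in\R^3\mid x\geq0,\ x_1x_2x_3\geq1\},\qquad
  H=\Bigl\{x\in\R^3\Bigm| x_3\geq\sqrt{1+x_1^2+x_2^2}\Bigr\}.
\]
Their recession cones are the nonnegative orthant and the Lorentz
cone. If we intersect either set with the ball of radius $r$ and add
its recession cone, we commit a Hausdorff error of order $r^{-1/2}$
for $G$ and of order $r^{-1}$ for $H$. So $H$ appears to be the easier
set. The ranking is reversed when the compact summand has to be
described by finitely many points. An error of $\eps$ can be reached
with $O(\eps^{-1})$ points for $G$, as for a compact body, whereas the
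least number of points for $H$ has order $\eps^{-1}\log(1/\eps)$.
These facts, proved in Section~\ref{sec_3}, suggest two questions
about a closed convex set $C\subseteq\R^n$ that is to be approximated
by a compact set plus a cone.

\begin{enumerate}
\item Which error results from truncating at a given radius, and how
  small can the error be made with an arbitrary compact summand?
\item How many vertices does a polytopal summand need for a given
  error? When is this number of the same order as for compact sets?
\end{enumerate}

Sums of a compact convex set and a closed convex cone are known as
M-decomposable sets, see Goberna, González, Martínez-Legaz and Todorov
\cite{GGMT10}. Their Hausdorff limits, the approximately
M-decomposable sets, were introduced by Dörfler and Löhne. The main
theorem of their paper \cite[Theorem 3.10]{DL24} states that $C$
belongs to this class if and only if the domain of the support
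function $\sigma_C$ is closed and $\sigma_C$ is continuous on it. For
polyhedral recession cones, approximability had been studied in
\cite{Kle59,NR95,BH11}. These characterizations are qualitative.

On the quantitative side, a compact convex subset of a ball of radius
$r$ can be approximated within $\eps$ by a polytope with
$O((r/\eps)^{(n-1)/2})$ vertices. This is due to Bronshtein and Ivanov
\cite{BI75}, see also Dudley \cite{Dud74} and the area-sensitive
refinement of Arya, da Fonseca and Mount \cite{AFM23}. One may apply
it to a truncation, but the radius then grows as $\eps$ decreases, and
for $H$ one only gets $O(\eps^{-2})$. Other concepts for unbounded
sets \cite{Doe22,KR23} allow the recession cone to be perturbed, so
they do not control the Hausdorff distance. A contrast between
polyhedral and round domains, similar to the one found below, is known
for the $L^p$-entropy of classes of convex functions \cite{GW17}.

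We answer both questions in terms of a modulus of continuity
$\omega_C$ of $\sigma_C$. Section~\ref{sec_2} fixes notation. In
Section~\ref{sec_3} we first show that truncation at radius $r$ has
error exactly $\sup_{t\geq0}(\omega_C(t)-rt)$, and that $C$ has
distance $\omega_C(0+)/2$ from the M-decomposable sets. The theorem of
Dörfler and Löhne is the case of distance zero, and its closedness
condition turns out to be redundant. Our main result,
Theorem~\ref{thm_main}, concerns the second question. If
$\omega_C\leq\omega$ for a concave modulus $\omega$, then a constant
multiple of
\[
  \int_\tau^2\left(\frac{\omega(t)}{\omega(\tau)}\right)^{(n-1)/2}
  t^{-n/2}\,dt
\]
vertices suffices for the error $2\omega(\tau)$. The constant depends
on $n$ only. For every $n\geq3$ and every $\omega$ there is a single
set that attains this bound, up to constants, at all scales $\tau$. A
separate bound for polyhedral cones explains the behavior of $G$.

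\section{Preliminaries}\label{sec_2}

Throughout, $n\geq2$ and $C\subseteq\R^n$ is nonempty, closed and
convex. We write $\ip{\cdot}{\cdot}$, $\norm{\cdot}$ and $B$ for the
Euclidean inner product, norm and closed unit ball, $\bd$ for the
boundary in $\R^n$, $\vol$ for Lebesgue measure and $d_{\mathsf H}$
for the Hausdorff distance, which may be $+\infty$. The notation
$a\lesssim b$ means $a\leq cb$ with $c>0$ depending only on $n$, and
$a\asymp b$ means $a\lesssim b\lesssim a$. Constants in $O(\cdot)$ and
$\Theta(\cdot)$ may depend on the set.

The \emph{polar} of a set $A$ is
$A^\circ=\{u\mid\ip{u}{a}\leq1\text{ for all }a\in A\}$. The
\emph{recession cone} of $C$ is $\rc{C}=\{d\mid C+d\subseteq C\}$. The
\emph{support function} $\sigma_C(u)=\sup_{x\in C}\ip{u}{x}$ is
sublinear and lower semicontinuous, and
$\cl\dom\sigma_C=(\rc{C})^\circ$ by \cite[Corollary 14.2.1]{Roc70}.
Following \cite{DL24}, we call $C_r=(C\cap rB)+\rc{C}$ the
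\emph{truncation} of radius $r$, and we call $C$ \emph{approximately
  M-decomposable} if $\hd{C}{C_r}\to0$ as $r\to\infty$. The set $C$ is
\emph{hyperbolic} if $C\subseteq rB+\rc{C}$ for some $r$. On its
domain, the support function of an M-decomposable set agrees with that
of the compact summand, so it is Lipschitz there.

We use two known facts. First, by \cite[Proposition 3.6]{DL24},
nonempty closed convex sets $C$ and $Q$ with
$\dom\sigma_C=\dom\sigma_Q=D$ satisfy
\begin{equation}\label{eq_hd}
  \hd{C}{Q}=\sup_{u\in D\cap B}|\sigma_C(u)-\sigma_Q(u)|,
\end{equation}
and the distance is infinite if the domains differ. Second, every
compact convex $A\subseteq\R^n$ with $0\in\inte A$ satisfies the
Mahler-type inequality
\begin{equation}\label{eq_mahler}
  \vol(A)\vol(A^\circ)\gtrsim1,
\end{equation}
see \cite{BM87} or \cite[Lemma 5]{AFM23}.

\section{Truncation error and number of vertices}\label{sec_3}

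Both questions from Section~\ref{sec_1} are answered by means of the
following function.

\begin{definition}
  For $t\geq0$ let
  \[
    \omega_C(t)=\sup\{\sigma_C(u)-\sigma_C(v)\mid
    u,v\in\dom\sigma_C,\ \norm{u}\leq1,\ \norm{u-v}\leq t\},
  \]
  and let $\omega_C(0+)=\lim_{t\downarrow0}\omega_C(t)\in[0,+\infty]$.
\end{definition}

The first question has an exact answer, with no assumption on $C$.

\begin{proposition}\label{prop_exact}
  Let $C\subseteq\R^n$ be nonempty, closed and convex.
  \begin{enumerate}[label=(\roman*)]
  \item If $r>0$ and $C\cap rB\neq\emptyset$, then
    $\hd{C}{C_r}=\sup_{t\geq0}\,(\omega_C(t)-rt)$.
  \item With $Q$ ranging over all M-decomposable sets,
    \[
      \lim_{r\to\infty}\hd{C}{C_r}=\omega_C(0+)=2\inf_Q\hd{C}{Q}.
    \]
  \item $C$ is approximately M-decomposable if and only if $\sigma_C$
    is continuous relative to its domain. The domain is then
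    automatically closed.
  \end{enumerate}
\end{proposition}

\begin{proof}
  Put $D=\dom\sigma_C$ and $\beta=\sup_{D\cap B}\sigma_C$. Suppose
  first that $\beta=+\infty$. Taking $v=0$ shows that
  $\omega_C(t)=+\infty$ for all $t>0$. By \eqref{eq_hd}, every
  M-decomposable set is at infinite distance from $C$. If
  $u_k\in D\cap B$ and $\sigma_C(u_k)\to\infty$, then $\sigma_C$
  equals $1$ at the points $u_k/\sigma_C(u_k)\to0$, so it is
  discontinuous at $0$ relative to $D$. All assertions hold in this
  case.

  Now let $\beta<+\infty$. The inequality
  $\sigma_C\leq\beta\norm{\cdot}$ extends from $D$ to $\cl D$ by lower
  semicontinuity. Hence $D$ is closed and
  $D=(\rc{C})^\circ=\dom\sigma_{C_r}$ whenever $C_r\neq\emptyset$.
  For any $x_0\in C$ we also have
  \begin{equation}\label{eq_growth}
    \omega_C(t)\leq\beta+\norm{x_0}(1+t).
  \end{equation}

  (i) By \cite[Corollary 16.4.1]{Roc70}, $\sigma_{C\cap rB}$ is the
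  closure of the convex function
  \begin{equation}\label{eq_env}
    u\mapsto\inf_{v\in D}\bigl(\sigma_C(v)+r\norm{u-v}\bigr).
  \end{equation}
  This function lies between $\sigma_{C\cap rB}$ and $r\norm{\cdot}$.
  It is therefore finite and continuous, and the closure is
  superfluous. Since $\sigma_{C_r}=\sigma_{C\cap rB}$ on $D$,
  \eqref{eq_hd} gives
  \[
    \hd{C}{C_r}=\sup_{u\in D\cap B,\ v\in D}
    \bigl(\sigma_C(u)-\sigma_C(v)-r\norm{u-v}\bigr)
    =\sup_{t\geq0}\,(\omega_C(t)-rt).
  \]

  (ii) The last supremum is at least $\omega_C(0+)$. For fixed
  $\delta>0$ and large $r$, the terms with $t\geq\delta$ are negative
  by \eqref{eq_growth}, so the supremum is at most $\omega_C(\delta)$.
  This proves the first equality. If $\eta=\hd{C}{C_r}$, then the
  M-decomposable set $C_r+(\eta/2)B$ is within $\eta/2$ of $C$.
  Conversely, let $Q$ be M-decomposable with $\eta=\hd{C}{Q}<+\infty$.
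  On $D$ we have $|\sigma_C-\sigma_Q|\leq\eta\norm{\cdot}$, and
  $\sigma_Q$ has a Lipschitz constant $M$. Thus
  $\omega_C(t)\leq Mt+\eta(2+t)$ and $\omega_C(0+)\leq2\eta$.

  (iii) By (ii), approximate M-decomposability means
  $\omega_C(0+)=0$. This condition implies continuity on $D\cap B$,
  and hence on $D$ by homogeneity. Conversely, it follows from uniform
  continuity on the compact set $D\cap2B$.
\end{proof}

\begin{remark}
  The function \eqref{eq_env} is the Pasch--Hausdorff envelope of
  $\sigma_C$, see \cite[Chapter 9]{RW98}, and the link between
  Lipschitz approximation and moduli of continuity is classical. The
  factor $2$ in (ii) mirrors the formula for the distance of a bounded
  function from the continuous functions, cf.\ \cite{CMR06}.
\end{remark}

We turn to the second question.

\begin{definition}
  For $\eps>0$ let $N(C,\eps)$ be the least number of vertices of a
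  polytope $P$ with $\hd{C}{P+\rc{C}}\leq\eps$, or $+\infty$ if there
  is no such polytope. A \emph{modulus} is a continuous, concave,
  nondecreasing function $\omega\colon[0,\infty)\to[0,\infty)$ that
  vanishes exactly at $0$. The set $C$ \emph{admits} $\omega$ if
  $\omega_C\leq\omega$. For $0<\tau\leq1$ put
  \[
    I_\omega(\tau)=\int_\tau^2
    \left(\frac{\omega(t)}{\omega(\tau)}\right)^{\frac{n-1}2}
    \frac{dt}{t^{n/2}},\qquad
    \Pi_\omega(\tau)=\left(\int_\tau^2
      \left(\frac{\omega(t)}{\omega(\tau)}\right)^{\frac12}
      \frac{dt}{t}\right)^{n-1}.
  \]
\end{definition}

By Proposition~\ref{prop_exact}, the sets that admit some modulus are
exactly the approximately M-decomposable ones. For such a set one may
take $\omega(t)=\inf\{\hd{C}{C_r}+rt\mid r\geq1+\dist(0,C)\}$.

For every modulus the quotient $\omega(t)/t$ is nonincreasing, so
$\omega(t)\leq\omega(2t)\leq2\omega(t)$. Let $t_j=2^j\tau$ and let $J$
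be the index with $1/2<t_J\leq1$. Splitting $[\tau,2]$ at
$t_1,\dots,t_J$ gives
\begin{equation}\label{eq_dyadic}
  I_\omega(\tau)\asymp\sum_{j=0}^J
  \left(\frac{\omega(t_j)}{\omega(\tau)}\right)^{\frac{n-1}2}
  t_j^{1-\frac n2},\qquad
  \Pi_\omega(\tau)\asymp\Biggl(\sum_{j=0}^J
  \left(\frac{\omega(t_j)}{\omega(\tau)}\right)^{\frac12}\Biggr)^{n-1}.
\end{equation}

Three lemmas prepare the main theorem. The first is a standard volume
estimate.

\begin{lemma}\label{lem_tube}
  For a closed convex set $Q\subseteq\R^n$ and $\rho,\delta>0$,
  \[
    \vol\{z\in\rho B\mid\dist(z,\bd Q)\leq\delta\}
    \lesssim\rho^{n-1}\delta.
  \]
\end{lemma}

\begin{proof}
  Let $z$ be within $\delta$ of a boundary point with outer unit
  normal $u$. One of the $2n$ vectors $b=\pm3\sqrt n\,\delta e_i$
  satisfies $\ip{u}{b}\geq3\delta$. Then $z\in Q+\delta B$ and
  $z+b\notin Q+\delta B$. For fixed $b$, the points with these two
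  properties meet each line parallel to $b$ in an interval of length
  at most $\norm{b}$. Fubini's theorem finishes the proof.
\end{proof}

The second lemma shows that there are few well separated boundary
points if their approximate normals lie in a set of small volume. The
idea of playing primal against dual regions by means of
\eqref{eq_mahler} comes from \cite{AFM23}. Here we need a version that
is localized in the normals and makes no assumption on the shape of
the set.

\begin{lemma}\label{lem_pack}
  Let $Q\subseteq\R^n$ be closed and convex and let $0<\eps\leq\rho$.
  Let $x_1,\dots,x_N\in Q\cap\rho B$ and unit vectors $u_1,\dots,u_N$
  satisfy $\ip{u_i}{x_i}=\sigma_Q(u_i)$ and
  \[
    \Delta_{ij}:=\ip{u_i-u_j}{x_i-x_j}\geq\eps\qquad(i\neq j).
  \]
  Let $U$ be a measurable set that contains $w+(\eps/\rho)B$ whenever
  $\norm{w}\leq2$ and $\sigma_Q(w)\leq\ip{w}{x_i}+\eps$ for some $i$.
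  Then
  \[
    N\lesssim(\rho/\eps)^{(n-1)/2}\vol(U)^{1/2}.
  \]
\end{lemma}

\begin{proof}
  Note that $\Delta_{ij}$ is the sum of the two nonnegative numbers
  $\ip{u_i}{x_i-x_j}$ and $\ip{u_j}{x_j-x_i}$. Define
  \[
    A_i=(Q-x_i+\eps B)\cap\{a\mid\ip{u_i}{a}\geq-\eps\}\cap2\rho B,
    \qquad E_i=\eps A_i^\circ.
  \]
  The set $A_i$ is compact and convex and contains $\eps B$. By
  \eqref{eq_mahler}, $\vol(A_i)\vol(E_i)\gtrsim\eps^n$.

  \emph{The sets $x_i+A_i/6$ are pairwise disjoint.} Every $a\in A_i$
  satisfies $\ip{u_j-u_i}{a}\leq\ip{u_j}{x_j-x_i}+2\eps$. If
  $x_i+a/6=x_j+a'/6$ with $a\in A_i$, $a'\in A_j$ and $i\neq j$, then
  \[
    6\Delta_{ij}=\ip{u_i-u_j}{a'}+\ip{u_j-u_i}{a}
    \leq\Delta_{ij}+4\eps\leq5\Delta_{ij},
  \]
  which is impossible. A point $z\in x_i+A_i/6\subseteq x_i+A_i$ lies
  in $3\rho B$. The ball $z+\eps B$ meets $Q$ and contains the point
  $z+\eps u_i\notin\inte Q$, so it meets $\bd Q$.
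  Lemma~\ref{lem_tube} yields
  \begin{equation}\label{eq_primal}
    \sum_i\vol(A_i)\lesssim\rho^{n-1}\eps.
  \end{equation}

  \emph{The sets $u_i+E_i/3$ are pairwise disjoint.} Since
  $\eps\leq\Delta_{ij}$ and $\ip{u_i}{x_i-x_j}\leq\Delta_{ij}$, the
  vector $(\eps/\Delta_{ij})(x_j-x_i)$ belongs to $A_i$. Hence
  $\ip{b}{x_j-x_i}\leq\Delta_{ij}$ for all $b\in E_i$. If
  $u_i+b/3=u_j+b'/3$ with $b\in E_i$, $b'\in E_j$ and $i\neq j$, we
  obtain the contradiction
  \[
    3\Delta_{ij}=\ip{b'}{x_i-x_j}+\ip{b}{x_j-x_i}\leq2\Delta_{ij}.
  \]

  \emph{The sets $u_i+E_i/3$ lie in $U$.} The three sets defining
  $A_i$ contain $\eps B$, so their polars are compact, and $A_i^\circ$
  is the convex hull of these polars \cite[Corollary 16.5.2]{Roc70}.
  As each polar contains $0$, this hull is contained in their sum.
  Thus every $b\in E_i$ can be written as $b=v-\theta u_i+z$ with
  \[
    \sigma_Q(v)-\ip{v}{x_i}+\eps\norm{v}\leq\eps,\qquad
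    0\leq\theta\leq1,\qquad\norm{z}\leq\eps/(2\rho).
  \]
  Here $\norm{v}\leq1$ because $x_i\in Q$. The vector
  $w=(1-\theta/3)u_i+v/3$ has norm at most $2$, and sublinearity gives
  $\sigma_Q(w)\leq\ip{w}{x_i}+\eps$. Therefore $u_i+b/3=w+z/3\in U$.

  It follows that $\sum_i\vol(E_i)\lesssim\vol(U)$. Together with
  \eqref{eq_primal} and the Cauchy--Schwarz inequality, this gives
  \[
    N\eps^{n/2}\lesssim\sum_i\bigl(\vol(A_i)\vol(E_i)\bigr)^{1/2}
    \lesssim\bigl(\rho^{n-1}\eps\vol(U)\bigr)^{1/2}.\qedhere
  \]
\end{proof}

The third lemma supplies lower bounds. Let $m=n-1$ and let $B'$ be the
unit ball of $\R^m$. The Lorentz cone and its polar are
\[
  L=\{(x',x_n)\mid\norm{x'}\leq x_n\},\qquad
  L^\circ=\{(y,-s)\mid\norm{y}\leq s\}.
\]
Put $h(y)=1-\norm{y}^2$ and $s_k=2^{-k}$ for $k\geq0$. Given $k$ and
$y,y'\in B'$, we abbreviate
\begin{equation}\label{eq_pq}
  p=\frac{h(y)}{s_k},\quad q=\frac{h(y')}{s_k},\quad
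  \zeta=\frac{\norm{y-y'}^2}{4s_k},\quad
  \chi_k(y,y')=\min\{1,(p-q)^2+\zeta\}.
\end{equation}
By the parallelogram law, $h/s_k$ takes the value $(p+q)/2+\zeta$ at
the midpoint of $y$ and $y'$. The \emph{midpoint gap} of a function
$f$ is
\[
  \gamma_f(y,y')=\frac{f(y)+f(y')}2-f\Bigl(\frac{y+y'}2\Bigr).
\]

\begin{lemma}\label{lem_lower}
  Let $n\geq3$, $\eps>0$, $\dom\sigma_C=L^\circ$ and
  $f(y)=\sigma_C(y,-1)$ for $y\in B'$.
  \begin{enumerate}[label=(\roman*)]
  \item If $\gamma_f(y,y')\geq3\eps$ for all distinct points of a set
    $Y\subseteq B'$, then $N(C,\eps)\geq|Y|$.
  \item Let $a_k\geq0$ be numbers such that
    $\gamma_f(y,y')\geq a_k\chi_k(y,y')$ whenever
    $h(y),h(y')\leq s_k$. Then
    \[
      N(C,\eps/192)\gtrsim\sum_{k:\,a_k\geq\eps}
      (a_k/\eps)^{m/2}s_k^{-(m-1)/2}.
    \]
  \end{enumerate}
\end{lemma}

\begin{proof}
  (i) Let $\hd{C}{P+L}\leq\eps$. By \eqref{eq_hd},
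  $|f(y)-\sigma_P(y,-1)|\leq\sqrt2\,\eps$ on $B'$. If one vertex of
  $P$ maximizes both $\ip{(y,-1)}{\cdot}$ and $\ip{(y',-1)}{\cdot}$,
  then $\sigma_P(\cdot,-1)$ is affine on the segment $[y,y']$, and so
  $\gamma_f(y,y')\leq2\sqrt2\,\eps<3\eps$. Distinct points of $Y$
  therefore require distinct vertices.

  (ii) For each $k$ with $a_k\geq\eps$ put
  $\delta_k=(\eps/a_k)^{1/2}\leq1$ and consider the spheres
  \[
    \{y\mid h(y)=s_k(1/2-i\delta_k/8)\},\qquad
    i=0,\dots,\lfloor1/\delta_k\rfloor.
  \]
  Their radii are at least $1/\sqrt2$. On each of them choose a
  maximal set of points with mutual distances at least
  $\delta_k\sqrt{s_k}$, and let $Y_k$ be the union of these sets. Then
  \[
    |Y_k|\gtrsim\delta_k^{-1}(\delta_k\sqrt{s_k})^{-(m-1)}
    =(a_k/\eps)^{m/2}s_k^{-(m-1)/2}.
  \]
  Distinct points $y,y'\in Y_k$ satisfy
  $\chi_k(y,y')\geq\delta_k^2/64$. The same holds for $y\in Y_k$ and
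  $y'\in Y_l$ with $l>k$, since then $h(y)\geq3s_k/8$ and
  $h(y')\leq s_k/4$. In both cases $\gamma_f(y,y')\geq\eps/64$. Apply
  (i) to the disjoint union of the sets $Y_k$.
\end{proof}

We can now state and prove the main result.

\begin{theorem}\label{thm_main}
  Let $n\geq2$ and let $\omega$ be a modulus.
  \begin{enumerate}[label=(\roman*)]
  \item Let $C\subseteq\R^n$ admit $\omega$, let $K=\rc{C}$ and let
    $0<\tau\leq1$. There is a polytope $P$ with
    \[
      P\subseteq C\cap\frac{\omega(\tau)}{\tau}B,\qquad
      \hd{C}{P+K}\leq2\omega(\tau),
    \]
    that has at most $c_nI_\omega(\tau)$ vertices, where $c_n$ depends
    only on $n$.
  \item If $K$ is polyhedral, such a polytope can also be chosen with
    at most $c_K\Pi_\omega(\tau)$ vertices, where $c_K$ depends only
    on $K$.
  \item If $n\geq3$, there is a set $C\subseteq\R^n$ with $\rc{C}=L$
    that admits $\omega$ and satisfies
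    \[
      N\bigl(C,c_n'\,\omega(\tau)\bigr)\geq c_n'\,I_\omega(\tau)
      \qquad\text{for all }0<\tau\leq1,
    \]
    where $c_n'>0$ depends only on $n$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  We begin with a construction common to (i) and (ii). The case
  $C=\R^n$ is trivial, so let $K^\circ\neq\{0\}$. Take $t_0,\dots,t_J$
  as in \eqref{eq_dyadic} and put $\eps=\omega(\tau)$ and
  $r_j=\omega(t_j)/t_j$. Then
  \[
    \eps\leq\omega(t_j)\leq r_j\quad(0\leq j\leq J),\qquad
    r_j\leq r_{j-1}\leq2r_j\quad(1\leq j\leq J).
  \]
  Choosing $u=0$ in the definition of $\omega_C(t_j)$ shows that
  $\dist(0,C)=\sup_{v\in B}(-\sigma_C(v))\leq r_j$, so
  $C\cap r_jB\neq\emptyset$. Moreover, $\omega(t)-r_jt$ is at most
  $\omega(t_j)$ for $t\leq t_j$ and at most $0$ for $t\geq t_j$.
  Proposition~\ref{prop_exact}(i) gives
  \begin{equation}\label{eq_trunc}
    \hd{C}{C_{r_j}}\leq\omega(t_j)\qquad(0\leq j\leq J).
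  \end{equation}

  Let $Q=C_{r_0}$, so that $\hd{C}{Q}\leq\eps$. For every
  $u\in K^\circ$ choose $x(u)\in C\cap r_0B$ with
  $\ip{u}{x(u)}=\sigma_Q(u)$. Call $Z\subseteq K^\circ$
  \emph{$\eta$-separated} if
  \[
    \Delta(u,u'):=\ip{u-u'}{x(u)-x(u')}\geq\eta
  \]
  for all distinct $u,u'\in Z$. Suppose that $Z$ is a finite maximal
  $\eta$-separated subset of a nonempty set $\Sigma\subseteq K^\circ$,
  where $\eta>0$, and let $P=\conv\{x(u)\mid u\in Z\}$. For
  $u\in\Sigma$ there is $u'\in Z$ with $\Delta(u,u')<\eta$. As
  $\ip{u'}{x(u)-x(u')}\leq0$, we get
  \begin{equation}\label{eq_net}
    0\leq\sigma_Q(u)-\sigma_P(u)\leq\ip{u}{x(u)-x(u')}<\eta
    \qquad(u\in\Sigma).
  \end{equation}

  \medskip
  (i) Let $\Sigma$ be the set of unit vectors in $K^\circ$ and let
  $\eta=\eps$. We show that every finite $\eps$-separated
  $Z\subseteq\Sigma$ satisfies $|Z|\lesssim I_\omega(\tau)$. A largest
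  such set is then maximal, and \eqref{eq_net} and \eqref{eq_hd} give
  $\hd{Q}{P+K}\leq\eps$, which proves (i).

  Split $Z$ into the sets
  \[
    Z_j=\{u\in Z\mid3r_j<\norm{x(u)}\leq3r_{j-1}\}\quad(1\leq j\leq J)
  \]
  and $Z_*=\{u\in Z\mid\norm{x(u)}\leq3r_J\}$. Fix $j$ and $u\in Z_j$.
  By \eqref{eq_trunc} we can write $x(u)=y+d+z$ with $y\in C\cap r_jB$,
  $d\in K$ and $\norm{z}\leq\omega(t_j)\leq r_j$. In particular
  $\norm{d}>r_j$. Let $w$ satisfy $\norm{w}\leq2$ and
  $\sigma_Q(w)\leq\ip{w}{x(u)}+\eps$. Then $w\in K^\circ$ and, because
  $y\in Q$,
  \[
    \ip{w}{d}=\ip{w}{x(u)-y}-\ip{w}{z}
    \geq-\eps-2\omega(t_j)\geq-3t_jr_j\geq-3t_j\norm{d}.
  \]
  Thus $w+3t_jd/\norm{d}$ has a nonnegative inner product with
  $d\in K\setminus\{0\}$ and is not an interior point of $K^\circ$.
  Consequently $\dist(w,\bd K^\circ)\leq3t_j$. Since
  $\eps/(6r_j)\leq t_j\leq1$, Lemma~\ref{lem_pack} applies to $Z_j$
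  with
  \[
    \rho=6r_j,\qquad U=\{v\in3B\mid\dist(v,\bd K^\circ)\leq4t_j\}.
  \]
  We have $\vol(U)\lesssim t_j$ by Lemma~\ref{lem_tube}, and hence
  \[
    |Z_j|\lesssim\Bigl(\frac{r_j}\eps\Bigr)^{\frac{n-1}2}t_j^{\frac12}
    =\left(\frac{\omega(t_j)}{\omega(\tau)}\right)^{\frac{n-1}2}
    t_j^{1-\frac n2}.
  \]
  For $Z_*$ we use Lemma~\ref{lem_pack} with $\rho=3r_J$ and $U=3B$.
  As $t_J>1/2$, this gives the same bound with $j=J$. Summation and
  \eqref{eq_dyadic} yield $|Z|\lesssim I_\omega(\tau)$.

  \medskip
  (ii) Fix finitely many generators of $K^\circ$, each of norm $1/n$.
  By Carathéodory's theorem, every nonzero vector of $K^\circ$ is a
  positive multiple of a point in one of the finitely many sets
  \[
    F=\{g_0+y_1g_1+\dots+y_lg_l\mid y\in[0,1]^l\},
  \]
  where $l\leq n-1$ and $g_0,\dots,g_l$ are linearly independent
  generators. (Take for $g_0$ the generator with the largest
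  coefficient.) Let $\Sigma$ be the union of these sets. There is
  $\kappa\in(0,1]$, depending only on $K$, with
  $\kappa\leq\norm{u}\leq1$ on $\Sigma$. With $\eta=\kappa\eps$,
  \eqref{eq_net} again gives $\hd{Q}{P+K}\leq\eps$. It therefore
  suffices to bound the size of a $\kappa\eps$-separated subset $Z$ of
  a single set $F$, and we may assume $l\geq1$.

  For $u\in F$ with coordinates $y$, put $\xi_i=\ip{g_i}{x(u)}$. We
  always have $|\xi_i|\leq r_0$. If $t_j\leq y_i\leq1-t_j$, then
  $u\pm t_jg_i\in F$ and
  \begin{align*}
    \pm t_j\xi_i&=\ip{u\pm t_jg_i}{x(u)}-\sigma_Q(u)\\
    &\leq\sigma_C(u\pm t_jg_i)-\sigma_C(u)+\eps\leq2\omega(t_j).
  \end{align*}
  Assign the level $j$ to the interval $[t_j,2t_j]\cap[0,1/2]$ and to
  its reflection about $1/2$, and the level $0$ also to $[0,\tau]$ and
  $[1-\tau,1]$. These intervals cover $[0,1]$, and each level occurs
  at most four times. An interval of level $j$ has length at most
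  $t_j$, and $|\xi_i|\leq2r_j$ whenever $y_i$ lies in it.

  Consider a product of such intervals, of levels $j_1,\dots,j_l$. To
  each $u$ with coordinates in this box assign the point
  $z(u)\in\R^l$ given by
  \[
    z_i=\lambda_iy_i+\xi_i/\lambda_i,\qquad
    \lambda_i=(r_{j_i}/t_{j_i})^{1/2}.
  \]
  The coordinate $z_i$ stays in an interval of length
  $5\omega(t_{j_i})^{1/2}\geq\eps^{1/2}$. From $(a+b)^2\geq4ab$ we
  obtain, for distinct $u,u'\in Z$ in the box,
  \[
    \norm{z(u)-z(u')}^2\geq4\sum_i(y_i-y_i')(\xi_i-\xi_i')
    =4\Delta(u,u')\geq4\kappa\eps.
  \]
  A comparison of volumes shows that the box contains
  $\lesssim\kappa^{-l/2}\prod_i(\omega(t_{j_i})/\eps)^{1/2}$ elements
  of $Z$. Summing over all boxes and using \eqref{eq_dyadic}, we find
  \[
    |Z|\lesssim\kappa^{-l/2}
    \Biggl(\sum_{j=0}^J\bigl(\omega(t_j)/\eps\bigr)^{1/2}\Biggr)^l
    \lesssim\kappa^{-(n-1)/2}\,\Pi_\omega(\tau).
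  \]

  \medskip
  (iii) Let $\mu_k$ be the slope of the chord of $\omega$ over
  $[s_{k+1},s_k]$, let $\mu_{-1}=0$, and put
  $a_k=s_k(\mu_k-\mu_{k-1})\geq0$. Comparing slopes shows that
  \[
    \tilde\omega(t)=\sum_{k\geq0}a_k\min\{1,t/s_k\}
  \]
  interpolates $\omega$ linearly between the nodes $s_k$ and equals
  $\omega(1)$ for $t\geq1$. In particular $\tilde\omega\leq\omega$,
  $\tilde\omega(s_k)=\omega(s_k)$ and $\sum_ka_k=\omega(1)$. Define
  \[
    f(y)=\frac15\sum_{k\geq0}a_ke^{-h(y)/s_k}\qquad(y\in B').
  \]
  On $B'$ the $k$th exponential is convex, takes values in $[0,1]$ and
  has Lipschitz constant $2/s_k$. Hence $f$ is convex and
  \[
    0\leq5f\leq\omega(1),\qquad
    5|f(y)-f(y')|\leq\omega(2\norm{y-y'}).
  \]
  The function $(y,-s)\mapsto sf(y/s)$, with value $0$ at the origin,
  is sublinear and continuous on $L^\circ$. Extended by $+\infty$, it
  is the support function of a nonempty closed convex set $C$
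  \cite[Theorem 13.2]{Roc70}, and $\rc{C}=L$.

  We check that $C$ admits $\omega$. Let $u=(y,-s)\in L^\circ\cap B$
  and $v=(y',-s')\in L^\circ$ with $\norm{u-v}\leq t$. If $s\leq t$,
  then $\sigma_C(u)-\sigma_C(v)\leq s\omega(1)\leq\omega(s)
  \leq\omega(t)$. If $t<s$, then $s'>0$ and
  $\norm{y/s-y'/s'}\leq2t/s$, so
  \begin{align*}
    \sigma_C(u)-\sigma_C(v)
    &=s\bigl(f(y/s)-f(y'/s')\bigr)+(s-s')f(y'/s')\\
    &\leq\tfrac15\bigl(s\,\omega(4t/s)+t\,\omega(1)\bigr)
    \leq\omega(t).
  \end{align*}

  In the notation \eqref{eq_pq}, and for $p,q\leq1$, the midpoint gap
  of $e^{-h/s_k}$ equals
  \[
    \tfrac12\bigl(e^{-p/2}-e^{-q/2}\bigr)^2
    +e^{-(p+q)/2}\bigl(1-e^{-\zeta}\bigr)
    \geq\frac{(p-q)^2}{8e}+\frac{\min\{1,\zeta\}}{2e}
    \geq\frac{\chi_k(y,y')}{22}.
  \]
  All other terms of $f$ have nonnegative gaps. Therefore
  \begin{equation}\label{eq_gap}
    \gamma_f(y,y')\geq\frac1{110}
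    \sum_{k:\ h(y),h(y')\leq s_k}a_k\chi_k(y,y').
  \end{equation}

  Suppose first that $\tau=s_J$, and put $\eps=\omega(\tau)$ and
  $c=1/(110\cdot192)$. The unit sphere of $\R^m$ contains
  $\gtrsim\tau^{-(m-1)/2}$ points with mutual distances at least
  $\sqrt\tau$. For two of them, all $k$ contribute to \eqref{eq_gap},
  and $\gamma_f\geq\tilde\omega(\tau)/440\geq3c\eps$. We apply
  Lemma~\ref{lem_lower}(i) to these points, and
  Lemma~\ref{lem_lower}(ii) with $a_k/110$ and $\eps/110$ in place of
  $a_k$ and $\eps$. This gives
  \begin{equation}\label{eq_two}
    N(C,c\eps)\gtrsim\tau^{-(m-1)/2}
    +\sum_{k:\,a_k\geq\eps}(a_k/\eps)^{m/2}s_k^{-(m-1)/2}.
  \end{equation}

  It remains to compare the right-hand side with $I_\omega(\tau)$. Put
  $b_k=a_k$ for $k<J$ and $b_J=\sum_{k\geq J}a_k$. Then
  $b_J\leq\tilde\omega(s_J)=\eps$. Let $\theta=(m-1)/m$, which lies in
  $(0,1)$ because $m\geq2$. In the sum
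  \[
    S=\sum_{k=0}^J(b_k/\eps)^{m/2}s_k^{-(m-1)/2}
    =\eps^{-m/2}\sum_{k=0}^J\bigl(2^{\theta k}b_k\bigr)^{m/2},
  \]
  the terms with $b_k\leq\eps$ are bounded by a geometric sum of order
  $\tau^{-(m-1)/2}$. The other terms occur in \eqref{eq_two}. Hence
  $N(C,c\eps)\gtrsim S$. For $0\leq l\leq J$, the identity
  $\omega(s_l)=\tilde\omega(s_l)$ can be written as
  \[
    2^{\theta l}\omega(s_l)=\sum_{k=0}^J2^{\theta k}b_k\,\nu_{l-k},
    \qquad\nu_i=\min\{2^{\theta i},2^{(\theta-1)i}\}.
  \]
  Since $\sum_{i\in\mathbb Z}\nu_i\lesssim1$ and $m/2\geq1$, Young's
  convolution inequality in $\ell^{m/2}(\mathbb Z)$ and
  \eqref{eq_dyadic} show that
  \[
    I_\omega(\tau)\asymp\eps^{-m/2}\sum_{l=0}^J
    \bigl(2^{\theta l}\omega(s_l)\bigr)^{m/2}
    \lesssim S\lesssim N(C,c\,\omega(\tau)).
  \]
  For arbitrary $\tau\in(0,1]$ choose $J$ with $s_J\leq\tau<2s_J$.
  Then $\omega(\tau)\leq2\omega(s_J)$ and
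  $I_\omega(\tau)\leq I_\omega(s_J)$, and so
  $N(C,c\,\omega(\tau)/2)\gtrsim I_\omega(\tau)$.
\end{proof}

\begin{remark}
  A compact convex set $C\subseteq rB$ admits $\omega(t)=rt$, for
  which $I_\omega(\tau)\asymp\tau^{-(n-1)/2}$. Thus (i) contains the
  theorem of Bronshtein and Ivanov. For general $\omega$, applying
  their theorem to $C\cap r_0B$ would only give $O(\tau^{-(n-1)/2})$
  vertices. The radius in (i) has the right order too. By
  Proposition~\ref{prop_exact}(i), a polytope in $C\cap rB$ can reach
  the error $\omega_C(\tau)/2$ only if $r\geq\omega_C(\tau)/(2\tau)$.
  The lower bound (iii) holds for all polytopes, contained in $C$ or
  not.
\end{remark}

\begin{remark}
  The map $z$ in the proof of (ii) is a coordinatewise rescaling of
  the parametrization by point plus normal used in
  \cite{Dud74,BI75}. Subdivisions of the cube that are refined towards
  its boundary appear in the entropy estimates of \cite{GS13}. The
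  decomposition of $\omega$ and the convolution estimate in (iii) are
  standard devices of real interpolation, cf.\ \cite[Chapter 3]{BL76}.
\end{remark}

The theorem tells us exactly which moduli guarantee the order known
from compact sets, and what happens for the remaining Hölder moduli.

\begin{corollary}\label{cor_holder}
  Let $n\geq3$.
  \begin{enumerate}[label=(\roman*)]
  \item Every set $C\subseteq\R^n$ admitting the modulus $\omega$
    satisfies $N(C,\eps)=O(\eps^{-(n-1)/2})$ as $\eps\to0$ if and only
    if
    \[
      \int_0^1\omega(t)^{(n-1)/2}\,t^{-n/2}\,dt<+\infty.
    \]
  \item Let $0<\alpha<1$. The function $\sigma_C$ is $\alpha$-Hölder
    on $B\cap\dom\sigma_C$ if and only if
    $\hd{C}{C_r}=O(r^{-\alpha/(1-\alpha)})$ as $r\to\infty$. In this
    case
    \[
      N(C,\eps)=
      \begin{cases}
        O\bigl(\eps^{-(n-1)/2}\bigr),&\alpha>\frac{n-2}{n-1},\\[2pt]
        O\bigl(\eps^{-(n-1)/2}\log(1/\eps)\bigr),
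        &\alpha=\frac{n-2}{n-1},\\[2pt]
        O\bigl(\eps^{-(n-2)/(2\alpha)}\bigr),&\alpha<\frac{n-2}{n-1}.
      \end{cases}
    \]
    For every $\alpha$ there is such a set for which $O$ can be
    replaced by $\Theta$ in the last display.
  \end{enumerate}
\end{corollary}

\begin{proof}
  The integral in (i) is finite exactly when
  $\omega(\tau)^{(n-1)/2}I_\omega(\tau)$ is bounded. So (i) follows
  from parts (i) and (iii) of Theorem~\ref{thm_main}.

  If $\sigma_C$ is $\alpha$-Hölder on $B\cap\dom\sigma_C$, then by
  homogeneity it is so on $2B\cap\dom\sigma_C$. In view of
  \eqref{eq_growth}, $C$ then admits $\omega(t)=M(t^\alpha+t)$ for
  some $M$, and Proposition~\ref{prop_exact}(i) gives the truncation
  rate. Conversely, that rate and the inequality
  $\omega_C(t)\leq\hd{C}{C_r}+rt$ with $r=t^{\alpha-1}$ give
  $\omega_C(t)=O(t^\alpha)$ as $t\to0$. The same inequality with a
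  fixed large $r$ bounds $\omega_C$ on $[0,2]$, so $\sigma_C$ is
  $\alpha$-Hölder. Finally, for $\omega$ as above,
  \[
    I_\omega(\tau)=\Theta\left(\tau^{-\alpha(n-1)/2}
      \int_\tau^2t^{(\alpha(n-1)-n)/2}\,dt\right).
  \]
  Evaluate the integral and use parts (i) and (iii) of
  Theorem~\ref{thm_main} with $\tau=\Theta(\eps^{1/\alpha})$.
\end{proof}

The critical and the subcritical case already occur for quadrics.

\begin{example}\label{ex_hyp}
  Let $n\geq3$ and $H_n=\{(x',x_n)\mid x_n\geq(1+\norm{x'}^2)^{1/2}\}$.
  We claim that
  \[
    N(H_3,\eps)=\Theta\bigl(\eps^{-1}\log(1/\eps)\bigr),\qquad
    N(H_n,\eps)=\Theta\bigl(\eps^{-(n-2)}\bigr)\quad(n\geq4).
  \]
  The support function has domain $L^\circ$ and is given by
  $\sigma_{H_n}(y,-s)=-(s^2-\norm{y}^2)^{1/2}$. Hence
  $\omega_{H_n}(t)=\Theta(t^{1/2})$ as $t\to0$, and the truncation
  error is $\Theta(r^{-1})$ by Proposition~\ref{prop_exact}.
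  Corollary~\ref{cor_holder} with $\alpha=1/2$ gives the upper bounds.

  For the lower bounds we use Lemma~\ref{lem_lower}(ii) with
  $f=-\sqrt h$. In the notation \eqref{eq_pq}, and for $p,q\leq1$,
  \[
    \frac{\gamma_f(y,y')}{\sqrt{s_k}}
    =\frac{\frac14(\sqrt p-\sqrt q)^2+\zeta}
    {\sqrt{\frac{p+q}2+\zeta}+\frac{\sqrt p+\sqrt q}2}
    \geq\frac{\frac1{16}(p-q)^2+\zeta}{2+\sqrt\zeta}
    \geq\frac{\chi_k(y,y')}{48}.
  \]
  Taking $a_k=\sqrt{s_k}/48$ we obtain
  \[
    N\Bigl(H_n,\frac{\eps}{48\cdot192}\Bigr)\gtrsim
    \eps^{-(n-1)/2}\sum_{k:\,s_k\geq\eps^2}s_k^{(3-n)/4}.
  \]
  The sum has order $\log(1/\eps)$ for $n=3$ and $\eps^{(3-n)/2}$ for
  $n\geq4$, which proves the claim.
\end{example}

For polyhedral recession cones there is no critical exponent.

\begin{corollary}\label{cor_poly}
  Let $n\geq2$ and let $\rc{C}$ be polyhedral. If $C$ admits a modulus
  $\omega$ with $\int_0^1\omega(t)^{1/2}\,dt/t<+\infty$, then
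  $N(C,\eps)=O(\eps^{-(n-1)/2})$. This applies if $\sigma_C$ is Hölder
  on $B\cap\dom\sigma_C$ with any positive exponent, and in particular
  if $C$ is hyperbolic and semialgebraic.
\end{corollary}

\begin{proof}
  Under the integral condition,
  $\Pi_\omega(\tau)=O(\omega(\tau)^{-(n-1)/2})$, and
  Theorem~\ref{thm_main}(ii) applies. In the Hölder case $C$ admits
  $M(t^\alpha+t)$, as in the proof of Corollary~\ref{cor_holder}.

  A hyperbolic set with polyhedral recession cone is approximately
  M-decomposable \cite[Corollary 3.14]{DL24}. If it is also
  semialgebraic, then $\sigma_C$ is a continuous semialgebraic
  function on the compact semialgebraic set $B\cap(\rc{C})^\circ$. The
  \L{}ojasiewicz inequality \cite[Corollary 2.6.7]{BCR98} states that
  continuous semialgebraic functions $\varphi,\psi$ on a compact
  semialgebraic set with $\varphi^{-1}(0)\subseteq\psi^{-1}(0)$
  satisfy $|\psi|^k\leq M|\varphi|$ for some positive integer $k$ and
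  some $M$. With $\varphi(u,v)=\norm{u-v}$ and
  $\psi(u,v)=\sigma_C(u)-\sigma_C(v)$, it shows that $\sigma_C$ is
  Hölder.
\end{proof}

For the set $G$ from Section~\ref{sec_1}, the inequality of arithmetic
and geometric means gives $\sigma_G(-u)=-3(u_1u_2u_3)^{1/3}$ for
$u\geq0$. Thus $\omega_G(t)=\Theta(t^{1/3})$ as $t\to0$, and the
truncation error is $\Theta(r^{-1/2})$. Nevertheless
$N(G,\eps)=O(\eps^{-1})$ by Corollary~\ref{cor_poly}. With the Lorentz
cone as recession cone, the same Hölder exponent can force the order
$\eps^{-3/2}$.

\section{Conclusion}

The continuity criterion of Dörfler and Löhne is the limiting case of
an exact relation between truncation errors and the modulus of
continuity of the support function. The same modulus controls the
number of vertices of a polytopal summand. In dimension $n\geq3$ the
worst case is given by the integral $I_\omega$, up to constant factors
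in the error and in the number of vertices. On the Hölder scale, the
order known for compact sets is guaranteed exactly above the exponent
$(n-2)/(n-1)$, and for all exponents if the recession cone is
polyhedral. For moduli weaker than Hölder, we do not claim that the
bounds are optimal in the plane or for a fixed polyhedral cone.

\end{document}
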